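\documentclass{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newenvironment{prf}{\par\noindent Proof: }{\hfill$\diamondsuit$\par\medskip}
\newcommand{\cid}{\stackrel{d}{\longrightarrow}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\E}{\mathrm{E}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\CA}{\mathcal{A}}
\newcommand{\CB}{\mathcal{B}}
\newcommand{\CG}{\mathcal{G}}
\newcommand{\CH}{\mathcal{H}}
\newcommand{\CN}{\mathcal{N}}
\newcommand{\CS}{\mathcal{S}}

\begin{document}

\begin{frontmatter}
\title{An Elementary Proof of the Limit Theorems for Regularized Functional Canonical Correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the limit theorems of King (2015) for the Tikhonov and truncated singular value decomposition (TSVD) estimators of functional canonical correlation, including their eigenprojections, eigenvectors and possibly multiple eigenvalues. Only a finite fourth moment is assumed. A one-line identity for eigenvectors, used twice, yields a Taylor formula that covers both regularizers and all the spectral quantities. It replaces the contour integrals, resolvent expansions and eigenvalue separation results of earlier proofs. Some of King's formulas need correction; we prove the corrected forms and give counterexamples to the printed ones.
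\end{abstract}

\begin{keyword}
Canonical Correlation \sep Asymptotic Distributions \sep Regularization \sep Divided Differences

{\it AMS Subject Classification:} 62H20, 60F05, 47A55
\end{keyword}
\end{frontmatter}

\section{Introduction}

Canonical correlation analysis (Hotelling \cite{Hot}) describes the dependence between two random vectors through their most highly correlated linear combinations. When the observations are curves, the covariance matrices become compact operators and have no bounded inverses. Leurgans et al.\ \cite{LMS} showed that the leading sample correlation then equals one unless the problem is regularized. Cupidon et al.\ \cite{CGER} found the limiting distribution of a simple leading correlation under Tikhonov regularization. King \cite{King}, starting from the reproducing kernel Hilbert space (RKHS) formulation of Eubank and Hsing \cite{EH}, considered a Tikhonov and a TSVD operator. His main result gives, at a fixed level of regularization, the $\sqrt n$ limits of their sample versions and of the associated eigenprojections, eigenvectors and eigenvalues \cite[Corollaries 6.1 and 8.2, Theorems 6.1, 6.2, 8.1 and 8.2]{King}.

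These proofs rest on complex perturbation theory (Kato \cite{Kato}, Dauxois et al.\ \cite{DPR}, Gilliam et al.\ \cite{GHJR}). One locates the perturbed spectrum, expands the resolvent and integrates around contours. For self-adjoint operators, Kokoszka and Reimherr \cite{KR} and Wahl \cite{Wahl} avoid contours by working with the eigenvalue equations, after first separating the perturbed eigenvalues. Wahl's remainder bounds, and the recent ones of Bae and Polonik \cite{BP}, are much finer than we need. However, King's operators are not self-adjoint, and they contain regularized inverses that require expansions of their own.

Our proof uses the following observation. If $Ae=be$ and $g(x)-g(b)=q(x)(x-b)$, then
\begin{equation}\label{key}
\{g(B)-g(A)\}e=q(B)(B-bI)e=q(B)(B-A)e .
\end{equation}
This is a form of L\"owner's formula. Squaring and summing over an eigenbasis is a known route to the Lipschitz inequality of Birman and Solomyak (see Gesztesy et al.\ \cite[Section 4]{GPS}). A second use of (\ref{key}) gives the derivative of Daletskii and Krein \cite{DK} with a quadratic remainder. For smooth functions of self-adjoint operators such remainder bounds are also known (Coine et al.\ \cite{CLSS}). Our contribution is to run the argument with eigenvectors of the unperturbed operator only. The function may then jump away from the spectrum of $A$, and $B$ need be neither close to $A$ nor self-adjoint in the same inner product. As a result, one estimate handles every perturbation in the problem.

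Parts of the result are false as printed in \cite{King}. The TSVD limit omits the rotation of the retained eigenspaces, the inner product used for normalization is in general the wrong one, and there are errors of sign and centering. We keep the estimators and the hypotheses, and correct the formulas.

Section 2 fixes notation. Section 3 proves the Taylor formula and describes the two regularization schemes, and Section 4 introduces the canonical correlation operators. The limit theorems are proved in Section 5, for both schemes at once. Section 6 concludes, and the Appendix shows why the corrections are needed.

\section{Basic notation, definitions and assumptions}

Let $X=(X_1,X_2)$ be a random element of a real separable Hilbert space $\CH=\CH_1\oplus\CH_2$. Our standing assumption is
\[
\E\|X\|^4<\infty .
\]
Put $(f\otimes g)u=\la f,u\ra g$, $\mu=\E X$ and $S=\E[(X-\mu)\otimes(X-\mu)]$. For independent copies $X^{(1)},\dots,X^{(n)}$ with average $\bar X$, the sample covariance operator is
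\[
\hat S=\frac1n\sum_{l=1}^n (X^{(l)}-\mu)\otimes(X^{(l)}-\mu)-(\bar X-\mu)\otimes(\bar X-\mu).
\]
The operator norm is $\|\cdot\|$. Limits and $O_P$ terms for operators always refer to the Hilbert--Schmidt norm $\|\cdot\|_{HS}$.

In a separable Hilbert space, the normalized sums of i.i.d.\ centered elements with finite second moment converge in distribution to the centered Gaussian element with the same covariance (Bosq \cite[Chapter 2]{Bosq}). Since the last term of $\hat S$ is $O_P(n^{-1})$, this gives, as in \cite{DPR},
\begin{equation}\label{clt}
\sqrt n(\hat S-S)\cid\CN ,
\end{equation}
where $\CN$ is centered Gaussian with the covariance of $(X-\mu)\otimes(X-\mu)$. We write $S_1,S_2$ for the diagonal blocks of $S$ and $S_{12}=S_{21}^*:\CH_2\to\CH_1$ for the off-diagonal block, and likewise for $\hat S$ and $\CN$.

Call a compact operator $A$ \emph{symmetrizable} if it is self-adjoint for an inner product $\la f,g\ra_J=\la f,Jg\ra$, where $J$ is bounded, positive and boundedly invertible. By the spectral theorem $A=\sum_a aP_a$, where $a$ runs over the distinct eigenvalues, including $0$ if it is one, and the $P_a$ are $J$-orthogonal projections with sum $I$. For bounded $g:\mathbb R\to\mathbb R$ put $g(A)=\sum_a g(a)P_a$, which does not depend on $J$. Let $\kappa(A)$ be the best constant in $\|g(A)\|\le\kappa(A)\sup|g|$. In the $J$-norm this inequality holds with constant one, so
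\begin{equation}\label{kappa}
\kappa(A)\le(\|J\|\,\|J^{-1}\|)^{1/2}.
\end{equation}

\section{Regularization}

Regularized inverses and spectral projections both have the form $h(A)$ for a filter function $h$. Call $h:\mathbb R\to\mathbb R$ \emph{admissible} for $A$ if it is bounded, Borel, and $C^2$ on a neighborhood of the spectrum $\sigma(A)$. Its divided differences are
\[
h[x,b]=\frac{h(x)-h(b)}{x-b}\quad(x\ne b),\qquad h[b,b]=h'(b).
\]
For some constant $c$ they satisfy
\begin{equation}\label{scalar}
|h[x,b]|\le c,\qquad |h[x,b]-h[a,b]|\le c|x-a|\qquad(x\in\mathbb R;\ a,b\in\sigma(A)).
\end{equation}
Indeed, a smooth cutoff splits $h$ into a compactly supported $C^2$ function and a bounded function that vanishes within some distance $\varepsilon$ of $\sigma(A)$. For the first kind, use $h[x,b]=\int_0^1h'(b+t(x-b))\,dt$. For the second, $h[x,b]$ is bounded by $\sup|h|/\varepsilon$ and is zero whenever $|x-a|<\varepsilon$.

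\begin{theorem}\label{taylor}
Let $A$ be symmetrizable and $h$ admissible for $A$. Then
\[
h'_A\Delta=\sum_{a,b}h[a,b]\,P_a\Delta P_b
\]
defines a bounded linear map on the Hilbert--Schmidt operators. There is a constant $C=C(A,h)$ such that, for every symmetrizable $B$ with $\Delta=B-A$ Hilbert--Schmidt,
\[
\|h(B)-h(A)-h'_A\Delta\|_{HS}\le C\kappa(B)\|\Delta\|_{HS}^2 .
\]
\end{theorem}

\begin{prf}
Pass to an inner product for which $A$ is self-adjoint. This changes the norms and $\kappa(B)$ by factors bounded in terms of $A$ alone. The blocks $P_a\Delta P_b$ are now orthogonal, so $\|h'_A\Delta\|_{HS}\le c\|\Delta\|_{HS}$. Take an orthonormal basis $(e_k)$ with $Ae_k=a_ke_k$.

First apply (\ref{key}) at $e_k$ to $g=h[\cdot,b]$, where $b\in\sigma(A)$. By (\ref{scalar}) we can write $g(x)-g(a_k)=q(x)(x-a_k)$ with $|q|\le c$, so
\[
\|(h[B,b]-h[A,b])e_k\|\le c\kappa(B)\|\Delta e_k\| .
\]
Squaring and summing over $k$ gives $\|h[B,b]-h[A,b]\|\le c\kappa(B)\|\Delta\|_{HS}$.

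Next apply (\ref{key}) to $g=h$. Since $(h'_A\Delta)e_k=h[A,a_k]\Delta e_k$,
\[
\{h(B)-h(A)-h'_A\Delta\}e_k=(h[B,a_k]-h[A,a_k])\Delta e_k .
\]
By the first step this vector has norm at most $c\kappa(B)\|\Delta\|_{HS}\|\Delta e_k\|$. Square and sum again.
\end{prf}

\begin{corollary}\label{delta}
Let $A$ and $h$ be as above, and let $\hat A$ be random and symmetrizable, with $\hat A-A=O_P(n^{-1/2})$ and $\kappa(\hat A)=O_P(1)$. Then
\[
h(\hat A)=h(A)+h'_A(\hat A-A)+O_P(n^{-1}).
\]
For real $t\notin\sigma(A)$, the operators $\hat A$ and $A$ have equally many eigenvalues above $t$, counted with multiplicity, with probability tending to one.
\end{corollary}

\begin{prf}
The expansion is immediate. If $h$ is the indicator of $(t,\infty)$, it shows that $\|h(\hat A)-h(A)\|<1$ with probability tending to one. Two projections at distance less than one have equal rank, since each is injective on the range of the other.
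\end{prf}

For $i=1,2$, fix $\alpha\ge0$ and $\tau_i>-\alpha$ with $\tau_i\notin\sigma(S_i)$. Let $p_i$ be the indicator of $(\tau_i,\infty)$, and let $w_i(x)$ equal $(x+\alpha)^{-1}$ on that interval and zero elsewhere. Both functions are admissible for $S_i$. Put
\[
\Pi_i=p_i(S_i),\qquad W_i=w_i(S_i),\qquad \hat\Pi_i=p_i(\hat S_i),\qquad \hat W_i=w_i(\hat S_i).
\]
The two schemes of \cite{King} are the following cases.
\begin{enumerate}
\item \emph{Tikhonov.} Take $\alpha>0$ and $\tau_i=-\alpha/2$. Then $\Pi_i=\hat\Pi_i=I$, $W_i=(S_i+\alpha I)^{-1}$ and $\hat W_i=(\hat S_i+\alpha I)^{-1}$.
\item \emph{TSVD.} Take $\alpha=0$, and let $\tau_i$ separate the $m$ retained eigenvalues of $S_i$ from the rest. As in \cite{King}, whole eigenspaces are retained. Then $W_i$ is the Moore--Penrose inverse of $S_i\Pi_i$. By Corollary \ref{delta}, with probability tending to one $\hat\Pi_i$ and $\hat W_i$ are exactly the estimators built from the $m$ leading sample eigenvectors. Thus $\tau_i$ need not be known.
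\end{enumerate}

\section{Regularized Canonical Correlation}

In either scheme, King's operator on $\CH_1$ and its estimator are
\begin{equation}\label{op}
\CS=\Pi_1S_{12}W_2S_{21}W_1,\qquad
\hat\CS=\hat\Pi_1\hat S_{12}\hat W_2\hat S_{21}\hat W_1 .
\end{equation}
Their eigenvalues are the squared regularized canonical correlations. From now on let
\[
J=W_1+I-\Pi_1,\qquad \hat J=\hat W_1+I-\hat\Pi_1 .
\]
Each eigenvalue of $J$ equals $1$ or lies between $(\|S_1\|+\alpha)^{-1}$ and $(\tau_1+\alpha)^{-1}$. Moreover $J\CS=W_1S_{12}W_2S_{21}W_1$ is self-adjoint and nonnegative. Hence $\CS$ is symmetrizable, with nonnegative eigenvalues. The same holds with hats, and (\ref{kappa}) gives
\begin{equation}\label{kap}
\kappa(\hat\CS)=O_P(1).
\end{equation}

The $J$-norm is a regularized version of the norm $\|S_1^{-1/2}f\|$ of the RKHS $\CH(K_1)=\ran S_1^{1/2}$. For TSVD the two agree on $\ran\Pi_1$. For Tikhonov regularization $S_1$ is replaced by $S_1+\alpha I$.

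We also recall the link with the unregularized problem, which is not needed below. Suppose that the $S_i$ are injective and $S_{12}=S_1^{1/2}RS_2^{1/2}$ with $R$ Hilbert--Schmidt. The map $\Gamma_i=S_i^{1/2}$ is unitary from $\CH_i$ onto $\CH(K_i)$, and $T=\Gamma_1R\Gamma_2^{-1}$ is the operator of \cite{EH}. With $F_i=S_iW_i$ we have
\[
\Gamma_1^{-1}\CS\Gamma_1=(\Pi_1RF_2)(F_1R)^* .
\]
In eigenbases of the $S_i$, the operators $\Pi_1$ and $F_i$ are diagonal, with entries in $[0,1]$ that increase to $1$ as $\alpha\downarrow0$ or $m\uparrow\infty$. Both factors therefore tend to $R$ by dominated convergence, and $\CS\to TT^*$ on $\CH(K_1)$.

\section{Asymptotic Properties of the Regularized Estimators}

Let $\CA_i=(p_i)'_{S_i}\CN_i$ and $\CB_i=(w_i)'_{S_i}\CN_i$. Evaluating the divided differences gives $\CA_i=0$ and $\CB_i=-W_i\CN_iW_i$ in the Tikhonov case. For TSVD, with $P_{ia}$ denoting the eigenprojections of $S_i$, it gives
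\begin{align}
\CA_i&=\sum_{a>\tau_i>b}\frac{P_{ia}\CN_iP_{ib}+P_{ib}\CN_iP_{ia}}{a-b},\label{A}\\
\CB_i&=-W_i\CN_iW_i+\sum_{a>\tau_i>b}\frac{P_{ia}\CN_iP_{ib}+P_{ib}\CN_iP_{ia}}{a(a-b)}.\label{B}
\end{align}
Define
\begin{align}
\CG={}&\CA_1S_{12}W_2S_{21}W_1+\Pi_1\CN_{12}W_2S_{21}W_1+\Pi_1S_{12}\CB_2S_{21}W_1\notag\\
&+\Pi_1S_{12}W_2\CN_{21}W_1+\Pi_1S_{12}W_2S_{21}\CB_1 .\label{G}
\end{align}
Then $\CG=L(\CN)$ for a bounded linear map $L$, so $\CG$ is a centered Gaussian Hilbert--Schmidt operator.

\begin{corollary}\label{opclt}
As $n\to\infty$, jointly,
\[
\sqrt n(\hat\Pi_i-\Pi_i)\cid\CA_i,\qquad
\sqrt n(\hat W_i-W_i)\cid\CB_i,\qquad
\sqrt n(\hat\CS-\CS)\cid\CG .
\]
\end{corollary}

\begin{prf}
Corollary \ref{delta} expands $\hat\Pi_i$ and $\hat W_i$ linearly in $\hat S_i-S_i$, with error $O_P(n^{-1})$. Multiplying out the five factors in (\ref{op}), as in \cite{CGER,King}, gives $\hat\CS-\CS=L(\hat S-S)+O_P(n^{-1})$. Now use (\ref{clt}).
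\end{prf}

Write $\Delta=\hat\CS-\CS$. By Corollary \ref{opclt} and (\ref{kap}), Corollary \ref{delta} also applies to the pair $\CS,\hat\CS$.

Let $r$ be an eigenvalue of $\CS$ that is isolated in $\sigma(\CS)$, as every positive eigenvalue is. Denote its multiplicity by $d$. With $P_a$ now the eigenprojections of $\CS$, put
\[
P=P_r,\qquad Q=\sum_{a\ne r}\frac{P_a}{r-a}.
\]
Choose $\delta>0$ so that $[r-\delta,r+\delta]$ contains no other point of $\sigma(\CS)$. Let $\chi$ be the indicator of $(r-\delta,r+\delta]$, and set $\hat P=\chi(\hat\CS)$. If $d<\infty$, apply Corollary \ref{delta} at $t=r\pm\delta$. With probability tending to one, the interval contains exactly those sample eigenvalues $\hat r_1\ge\dots\ge\hat r_d$ that have the same positions in the decreasing list as the $d$ copies of $r$. So $\hat P$ is the usual sample eigenprojection.

\begin{theorem}\label{proj}
As $n\to\infty$,
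\[
\sqrt n(\hat P-P)\cid P\CG Q+Q\CG P .
\]
If $d=1$, let $f$ and $\hat f$ be eigenvectors for $r$ and $\hat r_1$ with $\|f\|_J=\|\hat f\|_J=1$ and $\la f,\hat f\ra_J\ge0$. Then
\[
\sqrt n(\hat f-f)\cid Q\CG f\quad\text{in }\CH_1 .
\]
\end{theorem}

\begin{prf}
On $\sigma(\CS)$ we have $\chi[r,a]=\chi[a,r]=(r-a)^{-1}$ for $a\ne r$, and all other divided differences vanish. Hence Corollary \ref{delta} reads
\[
\hat P-P=P\Delta Q+Q\Delta P+O_P(n^{-1}),
\]
which gives the first limit. If $d=1$, then $\hat Pf=f+Q\Delta f+O_P(n^{-1})$ and $\la f,Q\Delta f\ra_J=0$. So $\|\hat Pf\|_J$ and $\la f,\hat Pf\ra_J$ are both $1+O_P(n^{-1})$. With probability tending to one $\hat f=\hat Pf/\|\hat Pf\|_J$, and therefore $\hat f=f+Q\Delta f+O_P(n^{-1})$.
\end{prf}

\begin{theorem}\label{eig}
As $n\to\infty$,
\[
\sqrt n(\hat P\hat\CS\hat P-r\hat P)\cid P\CG P .
\]
If $d<\infty$, the vector $\sqrt n(\hat r_1-r,\dots,\hat r_d-r)$ converges in distribution to the decreasingly ordered eigenvalues of $P\CG P$ on $\ran P$. In particular, if $d=1$,
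\[
\sqrt n(\hat r_1-r)\cid N\big(0,\ \E\la f,\CG f\ra_J^2\big).
\]
\end{theorem}

\begin{prf}
The function $h(x)=(x-r)\chi(x)$ vanishes on $\sigma(\CS)$, and its only nonzero divided difference there is $h[r,r]=1$. Corollary \ref{delta} gives $(\hat\CS-rI)\hat P=P\Delta P+O_P(n^{-1})$, which proves the first limit.

For the second we use the standard device of moving to a fixed space \cite{Kato}. When $\|\hat P-P\|<1$, the operator $I+P-\hat P$ has an inverse $U$, and $U-I=O_P(n^{-1/2})$. On $\ran\hat P$ the operator $I+P-\hat P$ agrees with $P$, so it maps that space onto $\ran P$, which has the same dimension. Thus $\hat\CS-rI$ on $\ran\hat P$ is similar to
\[
P(\hat\CS-rI)U=P\Delta U\quad\text{on }\ran P .
\]
The numbers $\sqrt n(\hat r_j-r)$ are therefore the eigenvalues of the $d\times d$ matrix $\sqrt nP\Delta U$, which converges in distribution to $P\CG P$ on $\ran P$. The matrices with real spectrum form a closed set on which the ordered eigenvalues are continuous, so the continuous mapping theorem applies. For $d=1$ the limit is the centered Gaussian variable $\la f,\CG f\ra_J$.
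\end{prf}

All these limits come from the single convergence (\ref{clt}), so they hold jointly for any finite set of eigenvalues. For example, the estimators of two simple eigenvalues with $J$-unit eigenvectors $f$ and $g$ have asymptotic covariance $\E[\la f,\CG f\ra_J\la g,\CG g\ra_J]$.

\section{Conclusion}

The limit theory follows from the central limit theorem (\ref{clt}) and from Theorem \ref{taylor}, applied to $p_i$, $w_i$, $\chi$ and $(x-r)\chi$. The two schemes differ only in the values of some scalar divided differences. Taking $\alpha>0$ and $\tau_i>0$ also gives the limit theorems for the truncated Tikhonov estimator discussed in \cite[Section 9]{King}. As in that paper, the regularization is fixed as $n\to\infty$; we make no claim about parameters that vary with $n$.

\section{Appendix: Some Counterexamples}

This appendix explains where our statements differ from those of \cite{King}. The proofs above do not use it. Let $X=(Y_1,Y_2,Z)$ be centered Gaussian in $\mathbb R^2\oplus\mathbb R$, with
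\[
S_1=\operatorname{diag}(2,1),\qquad S_2=2,\qquad S_{12}=s=(1,1)^\top .
\]
The entries of $\CN$ have the same covariances as the corresponding products of coordinates of $X$.

\emph{The TSVD limit.} Take $m=1$, and let $\eta\sim N(0,2)$ be the off-diagonal entry of $\CN_1$. By (\ref{A}) and (\ref{G}), the $(2,1)$ entries of $\CA_1$ and $\CG$ are $\eta$ and $\eta/4$. Corollaries 8.1 and 8.2 of \cite{King} give zero for both. The sum in (\ref{B}) is also missing there.

\emph{The inner product.} In \cite{King}, $\CS$ is treated as self-adjoint, and the inner product of $\CH(K_1)$ appears in place of $\la\cdot,\cdot\ra_J$. Take the Tikhonov scheme with $\alpha=1$. Then $\CS=\frac13su^\top$ with $u=(\frac13,\frac12)^\top$, and $s$ is an eigenvector for $r=\frac5{18}$. Neither $\CS$ nor $S_1^{-1}\CS$ is symmetric, so $\CS$ is self-adjoint in neither $\CH_1$ nor $\CH(K_1)$.

This affects the variance. The variable $\la f,\CG f\ra_J$ and its RKHS counterpart equal $\ell^\top\CG s$ with $\ell=(\frac25,\frac35)^\top$ and $\ell=(\frac13,\frac23)^\top$, respectively. Put $V=Y_1/3+Y_2/2$. By (\ref{G}), the two variables have the variances of $\xi$ and $\xi+\zeta/54$, where
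\[
\xi=\tfrac23VZ-\tfrac13V^2-\tfrac5{54}Z^2,\qquad \zeta=(Y_2-Y_1)Z .
\]
The formula for Gaussian fourth moments gives $\operatorname{Var}\zeta=6$ and $\operatorname{Cov}(\xi,\zeta)=-7/54$. So the RKHS expression understates the variance by $2/729$, even with the correct $\CG$.

In infinite dimensions the RKHS norm of $\hat f$ need not exist. Let $X_1$ be Gaussian, with infinitely many eigenpairs $(\lambda_j,\phi_j)$, $\lambda_j>0$. The vectors $z_j=(\lambda_j^{-1/2}\la X_1^{(l)}-\E X_1,\phi_j\ra)_{l\le n}$ are i.i.d.\ standard normal, so $k^{-1}\sum_{j\le k}z_jz_j^\top\to I$ almost surely. On that event $\sum_j(v^\top z_j)^2=\infty$ for every $v\ne0$, so no nonzero combination of the $X_1^{(l)}-\E X_1$ lies in $\CH(K_1)$. Every eigenvector of $\hat\CS$ with positive eigenvalue is such a combination.

\emph{The centering.} Theorem 6.2 of \cite{King} subtracts $rP$ where Theorem \ref{eig} subtracts $r\hat P$. By Theorem \ref{proj}, this adds $r(P\CG Q+Q\CG P)$ to the limit. The extra term is nonzero in the Tikhonov example, where $Q\CG s=\frac5{18}Q\CN_{12}$ and $\CN_{12}$ is a nondegenerate Gaussian vector.

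\emph{Signs.} The off-diagonal terms of $-W_i\CN_iW_i$ carry a plus sign in \cite[Section 6]{King}, although the general formula in the appendix of that paper is correct. The operator $Q$ there has the opposite sign to ours. Since $\CG$ and $-\CG$ have the same law, this last difference matters only for joint limits.

\begin{thebibliography}{99}

\bibitem{BP} Bae, E. and Polonik, W. (2026). First-order asymptotic expansions for spectral convergence of compact self-adjoint operators on general spectral subsets, with application to kernel Gram matrices. arXiv:2602.00999.

\bibitem{Bosq} Bosq, D. (2000). \emph{Linear Processes in Function Spaces}. Springer.

\bibitem{CLSS} Coine, C., Le Merdy, C., Skripka, A. and Sukochev, F. (2017). Higher order $\mathcal S^2$-differentiability and application to Koplienko trace formula. arXiv:1712.10289.

\bibitem{CGER} Cupidon, J., Gilliam, D. S., Eubank, R. and Ruymgaart, F. (2007). The delta method for analytic functions of random operators with application to functional data. \emph{Bernoulli} 13, 1179--1194.

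\bibitem{DK} Daletskii, Yu. L. and Krein, S. G. (1965). Integration and differentiation of functions of Hermitian operators and applications to the theory of perturbations. \emph{Amer. Math. Soc. Transl. (2)} 47, 1--30.

\bibitem{DPR} Dauxois, J., Pousse, A. and Romain, Y. (1982). Asymptotic theory for the principal component analysis of a vector random function: some applications to statistical inference. \emph{J. Multivariate Anal.} 12, 136--154.

\bibitem{EH} Eubank, R. and Hsing, T. (2008). Canonical correlation for stochastic processes. \emph{Stochastic Process. Appl.} 118, 1634--1661.

\bibitem{GPS} Gesztesy, F., Pushnitski, A. and Simon, B. (2007). On the Koplienko spectral shift function, I. Basics. arXiv:0705.3629.

\bibitem{GHJR} Gilliam, D. S., Hohage, T., Ji, X. and Ruymgaart, F. (2009). The Fr\'echet derivative of an analytic function of a bounded operator with some applications. \emph{Int. J. Math. Math. Sci.}, Article 239025.

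\bibitem{Hot} Hotelling, H. (1936). Relations between two sets of variates. \emph{Biometrika} 28, 321--377.

\bibitem{Kato} Kato, T. (1980). \emph{Perturbation Theory for Linear Operators}, 2nd ed. Springer.

\bibitem{King} King, D. B. (2015). Regularized functional canonical correlation analysis for stochastic processes. arXiv:1502.02291.

\bibitem{KR} Kokoszka, P. and Reimherr, M. (2013). Asymptotic normality of the principal components of functional time series. \emph{Stochastic Process. Appl.} 123, 1546--1562.

\bibitem{LMS} Leurgans, S. E., Moyeed, R. A. and Silverman, B. W. (1993). Canonical correlation analysis when the data are curves. \emph{J. Roy. Statist. Soc. B} 55, 725--740.

\bibitem{Wahl} Wahl, M. (2019). On the perturbation series for eigenvalues and eigenprojections. arXiv:1910.08460.

\end{thebibliography}

\end{document}
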